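\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}

\title{A global exponential observer for velocity-aided inertial navigation\\ on a rotating oblate Earth, up to a sharp speed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an observer that recovers the vertical, the latitude and, away from the poles, the true heading of a moving body. It uses only rate gyros, accelerometers and the ground velocity in body axes: no magnetometer, no altimeter and no position, not even an initial one. The Earth rotates, and its gravitational field includes the oblateness term $J_2$. The body stays near the surface, with bounded specific acceleration and a ground speed of at most about $500$\,m/s. With exact measurements, the observer is uniformly globally exponentially convergent whenever the ground speed stays, in mean square and by some margin, below the local speed of the Earth's rotation. It has twelve states and three constant gains, one of which is taken small according to the margin. The speed limit is sharp: at the limit, no estimator can recover the vertical or the latitude on all motions. The convergence is robust to sufficiently small sensor errors and gravity anomalies.
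\end{abstract}

\section{Introduction}\label{sec:intro}
Submarines and many other vehicles must navigate from an Inertial Measurement Unit and a velocity sensor fixed to the body, such as a Doppler log. For low-cost sensors the Earth is taken to be flat and at rest, and the heading comes from a magnetometer. This problem is well understood. Hua, Martin and Hamel~\cite{HMH} gave almost globally convergent observers. Martin, Sarras, Hua and Hamel~\cite{MSHH} then obtained global exponential convergence by estimating the gravity and magnetic vectors as free vectors of~$\mathbb R^3$; see~\cite{BBCC,TBH} for later developments on the same model.

Inertial navigation proper, which is explicitly set aside in~\cite{MSHH}, relies on sensors accurate enough to feel the rotation and the curvature of the Earth. North is then the direction of the Earth axis, which no sensor measures, and gravity depends on a position that must itself be estimated. The standard solution is a coarse alignment followed by a linearized Kalman filter~\cite{Groves}. Large initial errors can be handled when GPS data are available~\cite{WuPan,Savage}, and an unknown latitude has been considered for static alignment~\cite{Yan}. Global observability has been studied for a body at a known fixed location~\cite{Wu}, and for Doppler aiding along special maneuvers, with approximations on the Earth rate~\cite{PanWu}. The closest convergence results are the observers of~\cite{BSO,RBOS,SW}, which do account for the Earth rate, and in some cases for sensor biases. They need a body-axes measurement of a known Earth-fixed vector, in practice gravity at a known place for a body that does not accelerate. The general linear embeddings of~\cite{LiuShen} require group-affine dynamics, a property destroyed by the dependence of gravity on position. We know of no observer proved to converge globally for the exact Doppler-aided navigation equations with unknown position.

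This paper provides one, for the usual $J_2$ model of the Earth, and finds the speed up to which this is possible. It is classical that a gyrocompass degenerates on a vehicle that travels west as fast as the ground moves east. We show that nothing goes wrong below this speed, on average and by any fixed margin, for a vehicle near the surface with bounded speed and acceleration. The vehicle needs no special maneuver, and the initial error is arbitrary. One gain has to be small enough in terms of the margin.

From~\cite{MSHH} we take the idea of relaxing the geometry, and the velocity and gravity correction terms. The filtered regressor and the leakage term are standard in adaptive estimation~\cite{MT,Zhang,IS}. Three further ingredients make the proof work. First, an exact identity eliminates the position from the navigation equations, except through the gravity gradient. Second, the gravity gradient is extended to non-physical estimates in such a way that it is insensitive to the errors that become unobservable at the speed limit. Third, a Wirtinger-type inequality turns the speed limit into an excitation property.

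Section~\ref{sec:model} sets up the model. Section~\ref{sec:observer} gives the observer, proves its convergence and shows that the speed limit is sharp. Section~\ref{sec:errors} deals with imperfect measurements. An elementary calculation on the gravity field is deferred to the appendix.

\section{The design model}\label{sec:model}
The unit of length is the equatorial radius of the Earth, and the unit of time is the inverse Schuler frequency, about $807$\,s. We write $\abs\cdot$ for the Euclidean norm and the induced matrix norm, and $S(\omega)x:=\omega\times x$. In Earth-centered inertial axes $(E_1,E_2,E_3)$, the Earth turns about $E_3$ at the rate $\Omega$, and its gravitational field is $G:=\nabla U$, where
\[
U(P):=\frac1{\abs P}+\frac J2\biggl(\frac1{\abs P^3}-\frac{3\inner{E_3}P^2}{\abs P^5}\biggr).
\]
The constants $J$ and $\Omega$ are known, and we assume $0\le J\le0.0011$ and $0<\Omega\le0.059$. The actual values are $J=0.001083$ and $\Omega=0.05883$.

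A rigid body has position $P$ and orientation $R\in\mathrm{SO}(3)$, from body to inertial axes. Its angular velocity $\omega$ and specific acceleration $a$, in body axes, are defined by
\[
\dot R=RS(\omega),\qquad \ddot P=Ra+G(P).
\]
In body axes, the position, inertial velocity, gravitational field, gravity gradient and Earth axis are
\[
p:=R^TP,\quad u:=R^T\dot P,\quad g:=R^TG(P),\quad \Gamma:=R^T\nabla G(P)R,\quad \beta:=R^TE_3 .
\]
We also set
\[
q:=\beta\times p,\qquad v:=u-\Omega q,\qquad \gamma:=g-\Omega\beta\times u .
\]
Thus $\abs q$ is the distance to the Earth axis, $\Omega\abs q$ is the local speed of the Earth's rotation, and $v$ is the ground velocity. The sensors provide $\omega_m=\omega$, $a_m=a$ and $v_m=v$. Errors on these measurements are considered in Section~\ref{sec:errors}.

Since $G$ commutes with the rotations about $E_3$, we have $\Gamma q=\beta\times g$. The longitude is unobservable for the same reason. From $\dot u=u\times\omega+a+g$ and $\dot g=g\times\omega+\Gamma u$ we get
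\[
\dot\gamma-\gamma\times\omega=\Gamma v+\Omega\Gamma q-\Omega\beta\times(a+g)=\Gamma v+\Omega a\times\beta .
\]
Hence, with no approximation,
\begin{align}
\dot v&=v\times\omega+a+\gamma,\label{eq:v}\\
\dot\gamma&=\gamma\times\omega+\Omega a\times\beta+\Gamma v,\label{eq:gamma}\\
\dot\beta&=\beta\times\omega.\label{eq:beta}
\end{align}
This is the model of~\cite{MSHH} with two more terms in~\eqref{eq:gamma}, and with the unmeasured Earth axis in place of the measured magnetic vector.

Fix $\bar a\ge1.03$. A motion, defined for $t\ge0$, is \emph{admissible} if $\omega$ is locally integrable and
\[
0.99\le\abs p\le1.01,\qquad \abs v\le1.09\,\Omega,\qquad\abs a\le\bar a .
\]
On the Earth this allows any depth down to $40$\,km, any altitude up to $60$\,km and any speed up to $500$\,m/s. It implies $\abs u\le2.1\,\Omega$. An admissible motion is \emph{below the speed limit}, with margin $\sigma>0$ and period $T_0>0$, if
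\begin{equation}\label{eq:speed}
\frac1{T_0}\int_t^{t+T_0}\bigl(\Omega^2\abs q^2-\abs v^2\bigr)\ge\sigma\qquad\text{for all }t\ge0 .
\end{equation}
The limit $\Omega\abs q$ is about $465\cos(\text{latitude})$\,m/s. So \eqref{eq:speed} holds for a ship at $15$\,m/s up to latitude $88^\circ$, and for an aircraft at $250$\,m/s up to latitude $57^\circ$, whatever their routes. As the condition only bears on an average, temporary excursions beyond the limit are allowed.

To close the system \eqref{eq:v}--\eqref{eq:beta}, we express $\Gamma$ and $q$ in terms of $g$ and $\beta$. Given functions $\mu_0,\dots,\mu_3:\mathbb R^2\to\mathbb R$, define for vectors $\abs x\le1.03$ and $\abs b\le1$
\begin{align*}
\cA(x,b)&:=\abs x^{3/2}+\mu_0,\\
\cM(x,b)&:=\bigl(3\abs x^{-1/2}+\mu_1\bigr)xx^T+\mu_2\inner bx\bigl(xb^T+bx^T\bigr)+\mu_3bb^T,\\
\cQ(x,b)&:=\frac{x\times b}{\max\{\cA(x,b),0.95\}},
\end{align*}
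where the $\mu_i$ are evaluated at $(\abs x,\abs{b\times x})$, and $\cM$ is extended by continuity at $x=0$.

\begin{lem}\label{lem:field}
There are functions $\mu_i$, depending only on $J$, with the following properties.
\begin{enumerate}
\item[(a)] If $0.99\le\abs p\le1.01$, then $0.97\le\abs g\le1.03$, $\cA(g,\beta)\ge0.95$, and
\[
\Gamma=\cM(g,\beta)-\cA(g,\beta)I,\qquad q=\cQ(g,\beta).
\]
\item[(b)] $\abs{\mu_0}\le0.003$, $\abs{\mu_1}\le0.02$, $\abs{\mu_2}\le0.008$ and $\abs{\mu_3}\le0.004$.
\item[(c)] $\mu_i$ is $L_i$-Lipschitz in its first argument and $L_i'$-Lipschitz in its second one, with
\[
L_0+L_1+2L_2+L_3\le0.25,\qquad L_0'+L_1'+2L_2'+L_3'\le0.05 .
\]
\end{enumerate}
\end{lem}

The proof is in the appendix; for a spherical Earth all the $\mu_i$ vanish. We use nothing else about $G$, apart from its axial symmetry. Two consequences of the lemma are
\begin{equation}\label{eq:conseq}
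\abs\Gamma\le2.2,\qquad g+\cA(g,\beta)\,p\ \text{ is collinear with }\beta .
\end{equation}

\section{The observer and its analysis}\label{sec:observer}
\subsection{The observer}
Let $\Pi_r$ be the projection on the closed ball of radius $r$ centered at the origin. The observer has the state $(\hat v,\hat\gamma,\hat\beta,\varphi)\in\mathbb R^{12}$ and the gains $k,l,m>0$:
\begin{align}
\dot{\hat v}&=\hat v\times\omega_m+a_m+\hat\gamma-(k+l)(\hat v-v_m),\label{eq:hatv}\\
\dot{\hat\gamma}&=\hat\gamma\times\omega_m+\Omega a_m\times\hat\beta+\hat\Gamma v_m-kl(\hat v-v_m)+\frac\Omega l\,\varphi\times\zeta,\label{eq:hatgamma}\\
\dot{\hat\beta}&=\hat\beta\times\omega_m+\zeta,\label{eq:hatbeta}\\
\dot\varphi&=\varphi\times\omega_m+l(a_m-\varphi).\label{eq:phi}
\end{align}
Here
\[
\bar\beta:=\Pi_1\hat\beta,\qquad
\zeta:=m\Bigl(\frac{kl}\Omega\,\varphi\times(\hat v-v_m)-(\hat\beta-\bar\beta)\Bigr),\qquad
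\hat\Gamma:=\cM(\hat g,\bar\beta)-\cA(\hat g,\bar\beta)I,
\]
and $\hat g$ is the solution of
\begin{equation}\label{eq:hatg}
\hat g=\Pi_{1.03}\Bigl(\hat\gamma+\Omega\bar\beta\times\bigl(v_m+\Omega\cQ(\hat g,\bar\beta)\bigr)\Bigr).
\end{equation}
The right-hand side of~\eqref{eq:hatg} is a contraction of ratio at most $0.012$ (Lemma~\ref{lem:defect}), so $\hat g$ is obtained by a rapidly convergent iteration.

The vector $\varphi$ is a low-pass filtered version of $a_m$, and needs no prior information. It is initialized in the ball $\abs\varphi\le\bar a$, for instance at $0$, and with exact measurements it stays there. The three estimates are initialized anywhere. As in~\cite{MSHH}, $\hat\beta$ is not constrained to be a unit vector.

\subsection{Convergence analysis}
The estimation error is $e:=(\hat v-v,\hat\gamma-\gamma,\hat\beta-\beta)$.

\begin{thm}\label{th:main}
Fix $k,l\ge50$, $\bar a$, $\sigma$ and $T_0$, and assume exact measurements.
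\begin{enumerate}
\item[(i)] There is $m^*>0$ such that, for every $m\in(0,m^*]$, there are $K,c>0$ for which
\begin{equation}\label{eq:uges}
\abs{e(t)}\le Ke^{-c(t-t_0)}\abs{e(t_0)},\qquad t\ge t_0\ge0,
\end{equation}
on every admissible motion satisfying~\eqref{eq:speed}, and for every initial state with $\abs{\varphi(t_0)}\le\bar a$.
\item[(ii)] For every $m>0$ there is $v^*>0$ such that the same conclusion holds on those of these motions that also satisfy $\abs v\le v^*$.
\end{enumerate}
\end{thm}

The constants do not depend on the motion, and no bound on $\omega$ is needed. The proof rests on two lemmas. The first one bounds the only term of the observer that depends on the gravity model,
\[
\Delta:=\frac1\Omega(\hat\Gamma-\Gamma)v .
\]
A bound by a small multiple of $\abs e$ would not be enough, since the excitation vanishes at the speed limit. The point of~\eqref{eq:defect} is that it vanishes too when $u=0$, $\hat\gamma=\gamma$ and $\bar\beta-\beta$ is collinear with $g$.

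\begin{lem}\label{lem:defect}
Equation~\eqref{eq:hatg} has a unique solution, and $\hat\Gamma$ is a bounded function of $(\hat\gamma,\hat\beta,v_m)$, globally Lipschitz for $v_m$ in a bounded set. On an admissible motion with $v_m=v$, we have $\abs\Delta\le C\abs v\abs e$ for some constant $C$, and for all $\hat\gamma,\hat\beta\in\mathbb R^3$,
\begin{equation}\label{eq:defect}
\abs\Delta\le16\,\bigl|\hat\gamma-\gamma+\Omega(\bar\beta-\beta)\times u\bigr|+0.25\,\abs{(\bar\beta-\beta)\times g}+0.042\,\abs{\bar\beta-\beta}\frac{\abs u}\Omega .
\end{equation}
\end{lem}

\begin{proof}
Take two pairs $(x,b)$ and $(x',b')$ in the domain of $\cA$, write $[\,\cdot\,]$ for the difference between the values of a function at these pairs, and set
\[
D:=\abs{x-x'},\qquad X:=\abs{(b-b')\times x'} .
\]
Then $\abs{b\times x-b'\times x'}\le D+X$, so Lemma~\ref{lem:field}(c) gives
\[
\abs{[\mu_0]}+\abs{[\mu_1]}+2\abs{[\mu_2]}+\abs{[\mu_3]}\le0.3D+0.05X .
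\]
As $\abs x^{3/2}$ is $1.53$-Lipschitz on the ball,
\begin{equation}\label{eq:AQ}
\abs{[\cA]}\le1.83D+0.05X,\qquad
\abs{[\cQ]}\le\frac{D+X}{0.95}+\frac{1.03}{0.95^2}\abs{[\cA]}\le3.2D+1.2X .
\end{equation}
The derivative of $3\abs x^{-1/2}xx^T-\abs x^{3/2}I$ in a direction $h$ has norm at most $3\abs x^{1/2}(\abs{h_\parallel}+\abs{h_\perp})\le4.31\abs h$, where $h_\parallel$ and $h_\perp$ are the components of $h$ along and across $x$. In the remaining terms of $\cM-\cA I$, the variation of the $\mu_i$ contributes at most $1.03^2(0.3D+0.05X)$. By Lemma~\ref{lem:field}(b), the variation of the matrices that they multiply contributes at most $0.075D+0.042\abs{b-b'}$. Therefore
\begin{equation}\label{eq:GammaLip}
\abs{[\cM-\cA I]}\le4.8D+0.054X+0.042\abs{b-b'} .
\end{equation}
By~\eqref{eq:AQ}, the right-hand side of~\eqref{eq:hatg} is a contraction in $\hat g$, of ratio $3.2\,\Omega^2\le0.012$. Together with~\eqref{eq:GammaLip}, this gives the first statement. The true $g$ solves~\eqref{eq:hatg} when $\hat\gamma=\gamma$, $\hat\beta=\beta$ and $v_m=v$, whence $\abs\Delta\le C\abs v\abs e$.

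Now take $(x,b)=(\hat g,\bar\beta)$ and $(x',b')=(g,\beta)$, and let $F:=\abs{\hat\gamma-\gamma+\Omega(\bar\beta-\beta)\times u}$. Subtracting the two instances of~\eqref{eq:hatg} gives $D\le F+\Omega^2\abs{[\cQ]}$, hence
\begin{equation}\label{eq:D}
D\le1.02F+0.0043X .
\end{equation}
The vector $q$ is orthogonal to $g$ and $\beta$, so $\cM(g,\beta)q=0$. Since $v=u-\Omega q$,
\[
\Delta=[\cM-\cA I]\frac u\Omega+[\cA]\,q-\cM(\hat g,\bar\beta)\,q .
\]
Moreover $\abs{\inner{\hat g}q}\le1.01D$, and
\[
\abs{\inner{\bar\beta}q}=\frac{\abs{\inner{(\bar\beta-\beta)\times g}\beta}}{\cA(g,\beta)}\le\frac X{0.95}.
\]
It follows that $\abs{\cM(\hat g,\bar\beta)q}\le3.11D+0.014X$. Using \eqref{eq:AQ}, \eqref{eq:GammaLip}, $\abs q\le1.01$ and $\abs u\le2.1\,\Omega$, we find
\[
\abs\Delta\le15.1D+0.18X+0.042\abs{\bar\beta-\beta}\frac{\abs u}\Omega ,
\]
and \eqref{eq:D} yields~\eqref{eq:defect}.
\end{proof}

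All our equations commute with rotations. Replacing every vector $x$ by $Rx$ therefore preserves the norms and removes the terms $x\times\omega$. \emph{Until the end of the proof of Theorem~\ref{th:main} we work in these inertial axes}, where $\dot p=u$, $\dot u=a+g$, $\dot g=\Gamma u$ and $\beta=E_3$. On a given time interval, $\norm\cdot$ denotes the $L^2$ norm.

The second lemma says that, below the speed limit, the vertical moves away from every fixed direction, by an amount that also controls the inertial velocity.

\begin{lem}\label{lem:excitation}
Consider an admissible motion satisfying~\eqref{eq:speed}, and an interval whose length $T$ is a multiple of $T_0$ with $\sigma T\ge5\Omega$. For every constant $d\in\mathbb R^3$,
\begin{equation}\label{eq:excitation}
\abs d\,\norm u\le4.22\,\Omega\norm{d\times g},\qquad \abs d\sqrt{\sigma T}\le3\Omega\norm{d\times g} .
\end{equation}
\end{lem}

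\begin{proof}
Choose a unit vector $n_1$ orthogonal to $d$ and $\beta$, and set $n_2:=\beta\times n_1$ and $x_i:=\inner p{n_i}$. Then $\inner uq=x_1\dot x_2-x_2\dot x_1$, so
\[
\Omega^2\abs q^2-\abs v^2+\abs u^2=2\Omega\inner uq=4\Omega x_1\dot x_2-2\Omega\frac{d}{dt}(x_1x_2).
\]
Integrate over the interval. As $\abs{x_1x_2}\le1.01^2/2$, the boundary term is at most $2.05\,\Omega\le\sigma T/2$, and
\[
\frac{\sigma T}2+\norm u^2\le4\Omega\norm{x_1}\norm u .
\]
Hence $\norm u\le4\Omega\norm{x_1}$ and $\sigma T\le8\Omega^2\norm{x_1}^2$. Finally, by~\eqref{eq:conseq},
\[
\abs{d\times g}\ge\abs d\,\abs{\inner g{n_1}}\ge0.95\abs d\,\abs{x_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We denote by $C$ constants that depend only on $J,\Omega,k,l,\bar a,\sigma$. Constants denoted by $C'$ may also depend on $m$ and on the length $T$ chosen below. Since $\varphi$ and $\hat\Gamma$ are bounded, the solutions of the observer exist for all times.

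\emph{Step 1: the error system.} Define
\[
\delta:=\hat\beta-\beta,\qquad y:=\frac{kl}\Omega(\hat v-v),\qquad
\eta:=\frac l\Omega\bigl(\hat\gamma-\gamma-l(\hat v-v)\bigr)-\varphi\times\delta,\qquad z:=\hat\beta-\bar\beta .
\]
As $\abs\varphi\le\bar a$, the norm of $(\delta,y,\eta)$ is uniformly equivalent to that of $e$. Subtracting \eqref{eq:v}--\eqref{eq:beta} from \eqref{eq:hatv}--\eqref{eq:hatbeta} and using~\eqref{eq:phi} gives
\begin{equation}\label{eq:error}
\dot\delta=m(\varphi\times y-z),\qquad \dot y=k(\eta-y+\varphi\times\delta),\qquad \dot\eta=l(\Delta-\eta).
\end{equation}
Since $\beta$ lies in the unit ball, $\inner\delta z\ge\abs z^2$ and $\abs{\bar\beta-\beta}\le\abs\delta$. The function
\[
V:=\frac{\abs\delta^2}m+\frac{\abs y^2}k+\frac{\abs\eta^2}l
\]
therefore satisfies
\begin{equation}\label{eq:Vdot}
\dot V=-2\inner\delta z-2\abs y^2+2\inner y\eta-2\abs\eta^2+2\inner\eta\Delta
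\le-\abs{y-\eta}^2-\abs y^2-2\abs z^2+\abs\Delta^2 .
\end{equation}

Introduce the bounded signal $\theta:=u-\varphi/l$, for which
\begin{equation}\label{eq:theta}
\dot\theta=g+\varphi=l(u-\theta)+g .
\end{equation}
We have
\[
\hat\gamma-\gamma+\Omega(\bar\beta-\beta)\times u=\Omega\Bigl(\frac\eta l+\frac yk+\delta\times\theta-z\times u\Bigr).
\]
Since $16\,\Omega\le1$, $k,l\ge50$ and $\abs u+0.25\abs g\le0.4$, the bound~\eqref{eq:defect} implies
\begin{equation}\label{eq:defect2}
\abs\Delta\le0.02\bigl(\abs\eta+\abs y\bigr)+\abs{\delta\times\theta}+0.25\abs{\delta\times g}+0.042\abs\delta\frac{\abs u}\Omega+0.4\abs z .
\end{equation}

\emph{Step 2: the dissipation controls $\delta$.} Consider an interval $[t,t+T]$, with $T\ge2$ as in Lemma~\ref{lem:excitation}. Set
\[
N^2:=\norm{y-\eta}^2+\norm y^2+2\norm z^2,\qquad d:=\delta(t),\qquad\psi:=d\times g,\qquad Z:=\norm\psi .
\]
By \eqref{eq:error} and \eqref{eq:excitation},
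\begin{equation}\label{eq:frozen}
\norm{\delta-d}\le T\norm{\dot\delta}\le CmTN,\qquad \abs d\le\frac{CZ}{\sqrt T},\qquad \abs d\,\norm u\le4.22\,\Omega Z\le0.25Z .
\end{equation}
By~\eqref{eq:theta}, $d\times\theta$ is the response of the filter $l/(s+l)$, whose $L^2$ gain is $1$, to the input $d\times u+\psi/l$. Its initial value is at most $C\abs d$ in norm. Also $\dot\psi=d\times\Gamma u$. Hence, by \eqref{eq:conseq} and~\eqref{eq:frozen},
\begin{equation}\label{eq:dtheta}
\norm{d\times\theta}\le0.27Z+C\abs d,\qquad\norm{\dot\psi}\le0.55Z .
\end{equation}
Next, \eqref{eq:theta} gives $\varphi\times d=\psi-d\times\dot\theta$, and \eqref{eq:error} gives $\varphi\times\delta=y-\eta+\dot y/k$. Thus
\[
\psi=y-\eta-\varphi\times(\delta-d)+\frac d{dt}\Bigl(\frac yk+d\times\theta\Bigr).
\]
Let $h$ be the minimum of $1$ and of the distance to the ends of the interval. Take the inner product of this identity with $h\psi$, and integrate the last term by parts. As $h$ differs from $1$ only on a set of length $2$, and $\abs\psi\le1.03\abs d$,
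\[
Z^2-C\abs d^2\le Z\bigl(\norm{y-\eta}+CmTN\bigr)+\bigl(0.55Z+C\abs d\bigr)\bigl(0.02\norm y+0.27Z+C\abs d\bigr).
\]
Note that $1-0.55\times0.27>0.85$. In view of the bound on $\abs d$ in~\eqref{eq:frozen}, for all $T$ large enough, independently of $m$,
\begin{equation}\label{eq:Z}
Z\le1.18\norm{y-\eta}+0.02\norm y+CmTN .
\end{equation}
Combining \eqref{eq:frozen}, \eqref{eq:Z} and $\norm\eta\le\norm{y-\eta}+\norm y$, we obtain for every $m>0$
\begin{equation}\label{eq:obs}
\int_t^{t+T}V\le C'N^2 .
\end{equation}

\emph{Step 3: the dissipation controls $\Delta$.} Take $L^2$ norms in~\eqref{eq:defect2} and replace $\delta$ by $d$, which costs at most $CmTN$. By \eqref{eq:frozen} and~\eqref{eq:dtheta}, the total coefficient of $Z$ is at most
\[
0.27+0.25+0.042\times4.22+\frac C{\sqrt T},
\]
which is less than $0.7$ for $T$ large. We now fix $T$ so that this and~\eqref{eq:Z} hold. Then
\begin{align*}
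\norm\Delta&\le0.02\norm{y-\eta}+0.04\norm y+0.7Z+0.4\norm z+CmTN\\
&\le0.846\norm{y-\eta}+0.054\norm y+0.4\norm z+CmTN\ \le\ (0.9+CmT)N,
\end{align*}
by the Cauchy--Schwarz inequality. With $m^*:=0.05/(CT)$ we get, in case~(i),
\begin{equation}\label{eq:gain}
\norm\Delta\le0.95N .
\end{equation}
In case (ii), the bound $\abs\Delta\le C\abs v\abs e$ and~\eqref{eq:obs} give $\norm\Delta\le C'v^*N$. So \eqref{eq:gain} holds again if $v^*$ is small enough.

\emph{Step 4: exponential decay.} Integrating~\eqref{eq:Vdot} and using~\eqref{eq:gain} gives $V(t+T)\le V(t)-0.09N^2$. On the other hand $\dot V\le\abs\Delta^2\le C'V$, so $V$ grows at most by a factor $C'$ within the interval. Hence \eqref{eq:obs} implies $V(t+T)\le C'N^2$, and therefore
\[
V(t+T)\le\frac{V(t)}{1+0.09/C'} .
\]
Iterating from $t_0$, and using once more the growth bound within each interval, proves~\eqref{eq:uges}.
\end{proof}

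We return to body axes and recover the navigation quantities. The gravity shown by a plumb line is
\[
\gamma^\circ:=g-\Omega^2\beta\times q=\gamma+\Omega\beta\times v .
\]
It defines the vertical $\gamma^\circ/\abs{\gamma^\circ}$ and the latitude $\lambda$, which is the polar angle of $(\abs{\gamma^\circ\times\beta},-\inner{\gamma^\circ}\beta)$. Off the Earth axis, the attitude with respect to the local North-East-Down frame is
\[
R_{\rm loc}:=\begin{pmatrix}\dfrac{(\gamma^\circ\times\beta)\times\gamma^\circ}{\abs{(\gamma^\circ\times\beta)\times\gamma^\circ}}&\dfrac{\gamma^\circ\times\beta}{\abs{\gamma^\circ\times\beta}}&\dfrac{\gamma^\circ}{\abs{\gamma^\circ}}\end{pmatrix}^T .
\]
This is the reconstruction formula of~\cite{MSHH}, but it now refers to true North. We estimate these quantities by the same formulas applied to $\hat\gamma^\circ:=\hat\gamma+\Omega\hat\beta\times v_m$ and $\hat\beta$. Where a formula degenerates, any unit vector, latitude or rotation matrix may be chosen.

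\begin{cor}\label{cor:nav}
Under the assumptions of Theorem~\ref{th:main}, the errors on the vertical and on the latitude are at most $C\abs e$, and the error on $R_{\rm loc}$ is at most $C\abs e/\abs q$, for some constant $C$. If $\abs q\ge\rho_0>0$ at all times, then all three errors converge globally exponentially to zero. Moreover, with $\hat q:=\cQ(\hat g,\bar\beta)$, the integral of $\inner v{\hat q}/\max\{\abs{\hat q},\rho_0\}^2$ then recovers the longitude up to an error that converges exponentially to a constant.
\end{cor}

\begin{proof}
We have $\abs{\hat\gamma^\circ-\gamma^\circ}\le2\abs e$, $\abs{\gamma^\circ}\ge0.96$ and $\gamma^\circ\times\beta=(\cA(g,\beta)-\Omega^2)q$. For $\abs e\le1$, the bounds follow from the inequality
\[
\biggl|\frac{x'}{\abs{x'}}-\frac x{\abs x}\biggr|\le\frac{2\abs{x'-x}}{\abs x},
\]
applied to the vectors normalized in the formulas. For $\abs e>1$ they are trivial, since the estimated quantities are bounded. The rate of change of the longitude is $\inner vq/\abs q^2$, and $\abs{\hat q-q}\le C\abs e$ by \eqref{eq:AQ} and~\eqref{eq:D}. So the error on this rate decays exponentially.
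\end{proof}

The margin $\sigma$ cannot be taken equal to zero, whatever the estimator. The next proposition is the classical singularity of the gyrocompass, in the form needed here.

\begin{prop}\label{prop:sharp}
There are two admissible motions with $\abs v=\Omega\abs q$ at all times, which give the same measurements, but have different constant latitudes and different constant verticals in body axes. Hence no estimator recovers either quantity asymptotically on all admissible motions with $\abs v\le\Omega\abs q$.
\end{prop}

\begin{proof}
Take the constant positions $P_\pm:=(\rho,0,\pm\rho')^T$, with $\rho,\rho'>0$ and $0.99\le\abs{P_\pm}\le1.01$. The vectors $G(P_+)$ and $G(P_-)$ are distinct, orthogonal to $E_2$, and have the same norm. Take $R_+:=I$, and let $R_-$ be the rotation about $E_2$ that maps $G(P_+)$ to $G(P_-)$. Both motions have
\[
\omega=0,\qquad a=-G(P_+),\qquad v=-\Omega\rho E_2,\qquad\gamma=G(P_+).
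\]
Their latitudes are opposite and nonzero. The vector $\beta_+-\beta_-$ is nonzero and orthogonal to $v$, so $\gamma^\circ_+-\gamma^\circ_-=\Omega(\beta_+-\beta_-)\times v\neq0$. Since $\abs{\gamma^\circ_+}=\abs{\gamma^\circ_-}$ by symmetry, the verticals differ.
\end{proof}

Thus \eqref{eq:speed} is sharp as a bound on the speed. We do not claim that it is necessary for each individual motion: the proof of Theorem~\ref{th:main} uses it only through~\eqref{eq:excitation}.

\subsection{Gain tuning and local behavior}
The gains $k$ and $l$ play the same role as in~\cite{MSHH}: they are the poles of the two fast equations in~\eqref{eq:error}. The condition $k,l\ge50$ means $k,l\ge0.062\,\mathrm s^{-1}$, which is mild.

The gain $m$ governs the search for the Earth axis. We have not optimized $m^*$, and Theorem~\ref{th:main}(ii) shows that it is only a restriction because of the term $\Gamma v$. The following approximation, which is not used in any proof, gives a guide for slow vehicles. For a body at rest on the Earth, $\Delta=0$ and $\varphi$ is close to the unit upward vertical. Neglecting $z$ and the fast transients in~\eqref{eq:error} leaves $\dot\delta=m\,\varphi\times(\varphi\times\delta)$. In Earth-fixed axes this system is time-invariant, with characteristic polynomial
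\[
s(s+m)^2+\Omega^2\bigl(s+m\cos^2\lambda\bigr).
\]
For $m\gg\Omega$, the two horizontal components of $\delta$, which carry the heading, settle at the rate $m$. The vertical component settles at the rate $\Omega^2\cos^2\lambda/m$, because it is only revealed as the Earth turns. Full convergence is therefore a matter of hours at best, and the observer makes no claim to be a fast alignment scheme.

\section{Imperfect measurements}\label{sec:errors}
The observer never integrates a measurement in open loop, and its convergence is uniform. It therefore tolerates small biases and noises, however long it runs.

\begin{prop}\label{prop:robust}
Under the assumptions of Theorem~\ref{th:main} on the gains, the motion and the initial state, there are $\varepsilon^*,K_1,c_1>0$, independent of the motion and of the initial state, with the following property. If the measurements are measurable functions with
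\[
\abs{\omega_m-\omega}+\abs{a_m-a}+\abs{v_m-v}\le\varepsilon\le\varepsilon^*\qquad\text{at all times},
\]
then
\[
\abs{e(t)}\le K_1e^{-c_1(t-t_0)}\abs{e(t_0)}+K_1\varepsilon .
\]
\end{prop}

\begin{proof}
We work in inertial axes and assume $\varepsilon\le1$. Here $C$ denotes constants independent of $\varepsilon$, of the motion and of the initial state. Let $\varphi_0$ be the solution of~\eqref{eq:phi} with exact measurements and $\varphi_0(t_0)=\varphi(t_0)$. Then $\abs{\varphi_0}\le\bar a$, $\abs\varphi\le\bar a+\varepsilon$ and, since the filter is stable, $\abs{\varphi-\varphi_0}\le C\varepsilon$. By Lemma~\ref{lem:defect},
\[
\dot e=f(t,e)+w,\qquad\abs w\le C\varepsilon(1+\abs e),
\]
where $\dot e=f(t,e)$ is the error system with exact measurements and filter state $\varphi_0$. The function $f$ is globally Lipschitz in $e$, uniformly in $t$ and in the motion.

Choose $T_1$ with $Ke^{-cT_1}\le1/4$. On $[t,t+T_1]$, compare $e$ with the solution of the unperturbed system that starts from $e(t)$. By Gronwall's inequality they differ by at most $C\varepsilon(1+\abs{e(t)})$. Thus
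\[
\abs{e(t+T_1)}\le\Bigl(\frac14+C\varepsilon\Bigr)\abs{e(t)}+C\varepsilon ,
\]
and $\abs e\le C(\abs{e(t)}+\varepsilon)$ on the interval. Taking $\varepsilon^*\le1/(4C)$ and iterating proves the claim.
\end{proof}

The proposition also covers sufficiently small gravity anomalies, which need not be axially symmetric. Indeed, a motion in a field $G+\tilde G$ is a motion of the design model with specific acceleration $a+R^T\tilde G$, and the term $R^T\tilde G$ acts as an accelerometer error. The result is qualitative: we have not estimated $\varepsilon^*$ and $K_1$, and we report no simulation.

\section{Conclusion}
Relaxing the geometry gives a global exponential observer for Doppler-aided inertial navigation on the rotating oblate Earth, with neither magnetometer nor position information. For admissible motions and suitable gains, it converges whenever the body is slower than the Earth's rotation in mean square by a fixed margin, and this speed limit cannot be raised for any estimator.

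Two questions remain. The first is to find gains, presumably time-varying, that need no knowledge of the margin and give a good convergence rate. The second is to estimate the sensor biases, which we have only treated as disturbances.

\appendix
\section{Proof of Lemma~\ref{lem:field}}
Set $r:=\abs p$, $n:=p/r$, $s:=\inner\beta n$, $\xi:=s^2$ and $j:=3J/r^2$. We work on the rectangle $0.99\le r\le1.01$, $0\le\xi\le1$, where $0\le j\le0.0034$. Differentiating $U$ gives
\[
g=-\frac{\alpha n+js\beta}{r^2},\qquad
r^3\Gamma=-\alpha I+\kappa nn^T+5js\bigl(n\beta^T+\beta n^T\bigr)-j\beta\beta^T,
\]
with $\alpha:=1+\frac j2(1-5\xi)$ and $\kappa:=3+\frac{5j}2(1-7\xi)$. With $\chi:=\bigl(1+(2j/\alpha+j^2/\alpha^2)\xi\bigr)^{1/2}$, we have
\[
\varrho_1:=\abs g=\frac{\alpha\chi}{r^2},\qquad \varrho_2:=\abs{\beta\times g}=\frac{\alpha\sqrt{1-\xi}}{r^2},\qquad g\times\beta=\frac\alpha{r^3}\,q .
\]
On the rectangle,
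\[
0.9932\le\alpha\le1.0017,\qquad2.949\le\kappa\le3.009,\qquad1\le\chi^2\le1.007 .
\]
Hence $0.97\le\varrho_1\le1.03$ and $\alpha/r^3\ge0.95$.

\emph{The coefficients.} Substitute the expression of $g$ into $\cM(g,\beta)-\cA(g,\beta)I$, and match the coefficients of $I$, $nn^T$, $n\beta^T+\beta n^T$ and $\beta\beta^T$. This shows that (a) holds, with $\cA(g,\beta)=\alpha/r^3$, for
\[
\mu_0=\varrho_1^{3/2}(w_0-1),\quad\mu_1=\varrho_1^{-1/2}(w_1-3),\quad\mu_2=\varrho_1^{-1/2}w_2,\quad\mu_3=\varrho_1^{3/2}w_3,
\]
where
\begin{align*}
w_0&:=\alpha^{-1/2}\chi^{-3/2}, & w_1&:=\kappa\,\alpha^{-3/2}\chi^{1/2},\\
w_2&:=\frac{j(2+5j\xi)}{\alpha+j}\,\alpha^{-3/2}\chi^{1/2}, & w_3&:=-j(\alpha\chi)^{-3/2}\Bigl(1+j\xi\,\frac{10\alpha-\kappa}{\alpha^2}\Bigr).
\end{align*}

\emph{Their variation with $(r,\xi)$.} With $\tau:=j/\alpha$,
\[
\partial_\xi\log\alpha=-\frac52\tau,\qquad
\partial_\xi\log\kappa=-\frac{35j}{2\kappa},\qquad
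\partial_\xi\log\chi=\frac{\tau+\frac12\tau^2+\frac52\tau^2(1+\tau)\xi}{\chi^2}.
\]
These three quantities lie within $2\%$ of $-\frac52j$, $-\frac{35}6j$ and $j$ respectively. Since $\partial_rj=-2j/r$ and $\partial\tau/\partial j=\alpha^{-2}$,
\[
\abs{\partial_r\log\alpha}\le4.1j,\qquad\abs{\partial_r\log\kappa}\le10.3j,\qquad\abs{\partial_r\log\chi}\le2.1j .
\]
It follows that
\[
-0.31j\le\partial_\xi\log w_0\le0,\qquad-1.79j\le\partial_\xi\log w_1\le0 .
\]
At $\xi=0$ we have $1-j/4\le w_0\le1$ and $3\le w_1\le3.001$. For $i=2,3$ and $J>0$, logarithmic differentiation gives $\abs{\partial_\xi\log\abs{w_i}}\le10j$ and $\abs{\partial_r\log\abs{w_i}}\le2.11$. We obtain the following upper bounds.
\[
\begin{array}{c|cccc}
f&w_0-1&w_1-3&w_2&w_3\\\hline
\abs f&0.002&0.019&0.007&0.0036\\
\abs{\partial_\xi f}&0.0011&0.0183&0.0003&0.0002\\
\abs{\partial_rf}&0.018&0.18&0.015&0.008
\end{array}
\]
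The first row gives (b). With the weights $1,1,2,1$, the second row sums to at most $0.021$ and the third to at most $0.25$.

\emph{The change of variables.} Let $[\,\cdot\,]$ denote the difference between the values at two points of the rectangle. We have $\xi=1-\chi^2(\varrho_2/\varrho_1)^2$ and $2\log r=\log(\alpha\chi)-\log\varrho_1$, with $\varrho_2\le\varrho_1$. The bounds above then give
\begin{align*}
\abs{[\xi]}&\le2.077\bigl(\abs{[\varrho_1]}+\abs{[\varrho_2]}\bigr)+0.007\abs{[\xi]}+0.015\abs{[r]},\\
\abs{[r]}&\le0.521\abs{[\varrho_1]}+0.0028\abs{[\xi]}+0.011\abs{[r]} .
\end{align*}
Solving these inequalities,
\[
\abs{[\xi]}\le2.1\bigl(\abs{[\varrho_1]}+\abs{[\varrho_2]}\bigr),\qquad
\abs{[r]}\le0.54\abs{[\varrho_1]}+0.007\abs{[\varrho_2]} .
\]
So $(r,\xi)\mapsto(\varrho_1,\varrho_2)$ is injective, and each $\mu_i$ is a function on its image, with $\abs{[\mu_i]}\le L_i\abs{[\varrho_1]}+L_i'\abs{[\varrho_2]}$. The factors $\varrho_1^{3/2}$ and $\varrho_1^{-1/2}$ are at most $1.046$, and their variation adds at most $0.03$ to the weighted sum of the $L_i$. The weighted sums of the $L_i$ and of the $L_i'$ are therefore at most
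\[
1.046\,(0.021\times2.1+0.25\times0.54)+0.03<0.25
\]
and
\[
1.046\,(0.021\times2.1+0.25\times0.007)<0.05 .
\]

Finally, extend each $\mu_i$ to $\mathbb R^2$ by McShane's formula~\cite{McShane},
\[
\mu_i(\varrho):=\inf_{\varrho'}\bigl(\mu_i(\varrho')+L_i\abs{\varrho_1-\varrho_1'}+L_i'\abs{\varrho_2-\varrho_2'}\bigr),
\]
where $\varrho'$ ranges over the image, and truncate the result at the bounds in~(b). This changes neither the values on the image nor the Lipschitz constants.\qed

\end{document}
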